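# Can Interaction Shorten Exact Distributed Computation? Tight Bounds for Matrix Inversion and Convex Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

In many distributed tasks, $N$ clients hold vectors $x_1,\dots,x_N$ and exchange real numbers until one of them knows a function of the sum exactly. Luo and Tsitsiklis proved in 1993 that two clients need $\Omega(n^2)$ messages to compute one entry of the inverse of a sum of $n\times n$ matrices, provided that the messages are rational functions. For the smooth messages of Abelson's original model, the known bound was only $\Omega(n)$.

We prove that the answer is exactly $n^2$, even when the messages are only piecewise continuous. For $N$ clients with broadcast, it is exactly $(N-1)\frac{n(n+1)}2+\frac{n(n-1)}2$. We also prove that interaction never helps to compute a convex analytic function: the cost is exactly $N-1$ times the dimension spanned by its gradients. This determines the cost of top eigenvalues, polynomial minimization and weighted logistic regression.

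The method has a parallel in an observation of Wang, Shi and Chang about federated batch normalization: agreement on forward statistics does not imply agreement on the gradients with respect to them. We use a similar mismatch as an invariant of arbitrary protocols.

## 1 Introduction

Distributed learning and estimation often depend on the data through a pooled statistic $z=x_1+\dots+x_N\in\mathbb R^D$, where client $i$ holds $x_i$. Covariance matrices, histograms and coefficient vectors of loss functions are examples. Any function $f(z)$ can be computed by sending all the $x_i$ to one client, at a cost of $(N-1)D$ real numbers. When $f(z)$ is a single number, one may hope that interaction costs much less.

Sometimes it does. Two clients can evaluate $\sum_{j=1}^{D-1}z_jz_0^{\,j}$ with three messages: they exchange their shares of $z_0$, and then one sends its share of the sum. In other cases the answer is unclear. The standard test case is
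$$f(Z)=(Z^{-1})_{11},\qquad Z=x_1+x_2,$$
for $n\times n$ matrices. Sending a whole matrix costs $n^2$ messages, whereas Abelson's lower bound [1] is linear in $n$. Luo and Tsitsiklis [2] obtained a quadratic bound by restricting the messages to rational functions. Their work leaves open whether other smooth messages can do better. This paper shows that they cannot save a single message.

### 1.1 Related Works

Firstly, Abelson [1] introduced protocols with smooth real messages and bounded their cost below by the rank of the mixed Hessian of $f$. Luo and Tsitsiklis went beyond this bound twice.

- In [3], they showed that a root of a univariate polynomial with $n$ additively shared coefficients needs $n$ continuously differentiable messages. This is the closest precursor of our Theorem 2, which recovers that bound.
- In [2], they used algebraic geometry and field extensions to prove the $\Omega(n^2)$ bound above, for complex matrices and rational protocols. We know of no published bound beyond $\Omega(n)$ for general smooth protocols.

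Secondly, algebraic versions of the model were developed by Grigoriev [5], by Bläser and Vicari [6], and recently by Blanc et al. [7]. These works mainly concern set recognition. The framework of [7] rests on the mixed Hessian and treats polynomial or rational messages sent to a referee.

Thirdly, there are strong bounds on the number of *bits* needed for linear algebra and optimization [8, 9, 10]. They do not transfer to our setting, because one real message can carry any finite number of bits. Continuous messages are also more powerful than they may appear. Krieg, Novak and Ullrich [11] recover any vector in $\mathbb R^D$ to arbitrary precision from $\lceil\log_2D\rceil+1$ adaptive continuous measurements.

Finally, our method has a parallel in the analysis of federated batch normalization by Wang, Shi and Chang [4]. They show that matching the statistics of the forward pass leaves a mismatch in the gradients with respect to those statistics. They therefore track these gradients separately, in a backward sweep over the layers. They use this idea to design an algorithm and do not consider communication lower bounds. We track a similar mismatch, but use none of their theorems.

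### 1.2 Contributions

We fix the first $t$ messages of a protocol and ask in which directions each client can still move the gradient with respect to the pooled statistic. These directions form one subspace for each client and each $t$. The subspaces of different clients constrain one another, and the constraints determine the cost exactly.

1. **Matrix inversion:** One entry of the inverse costs exactly $n^2$ messages for two clients, over $\mathbb R$ or $\mathbb C$. Over $\mathbb R$, we find the exact cost for every number of clients.
2. **All convex analytic functions:** A single round of linear messages is optimal, both for the value and for the gradient.
3. **No differentiability of messages:** The lower bounds hold for piecewise continuous messages, arbitrary dependence on earlier messages, and arbitrarily small open sets of inputs.
4. **Applications:** We obtain exact costs for several estimation problems. They can exceed Abelson's bound by an arbitrarily large factor.

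**Synopsis:** Section 2 defines the model, and Section 3 states the main results. Section 4 derives the relations between the gradient mismatches of the clients. Section 5 gives the matching protocols, Section 6 gives applications, and Section 7 concludes. The lower bounds are completed in the appendices.

## 2 Distributed Computation with Real Messages

Throughout, "analytic" means real analytic, and submanifolds are embedded and analytic. The Jacobian of a map $f$ is $f'$, and $[N]=\{1,\dots,N\}$.

### 2.1 Protocols

Let $N\ge2$, let $\Omega\subset\mathbb R^D$ be open, and let $f$ be an analytic map from $\Omega$ to a Euclidean space. Client $i$ holds $x_i\in U_i$. The sets $U_i$ are nonempty and open, with $U_1+\dots+U_N\subset\Omega$. Write $z(x)=\sum_ix_i$.

Given the messages so far, called the *transcript*, a protocol takes one of two actions.

- **Message:** It selects a client $i$ and a real function $\varphi$. The client broadcasts $\varphi(x_i)$.
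- **Output:** It stops and selects a client $a$ and a function $\psi$. The output is $\psi(x_a)$.

The selections may depend on the transcript in any way, and $\psi$ is arbitrary. The only restriction is the following.

**Assumption 1.** The domain of each $\varphi$ contains all inputs of the speaker that are compatible with the transcript. It is a countable union of compact sets, on each of which $\varphi$ is continuous.

This covers the smooth protocols of [1, 3] and the rational protocols of [2]. It also allows comparisons, rounding and ReLU networks. Some restriction is necessary, since an arbitrary function can encode $\mathbb R^D$ in one number.

The *cost* of a protocol is the largest number of messages it sends on any input. Let $C_N(f)$ be the least cost of a protocol that always outputs $f(z(x))$. Lower bounds on $C_N(f)$ also apply to point-to-point networks and to networks with a server that holds no data. When proving a lower bound, we may shrink the sets $U_i$.

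### 2.2 Coordinates for the Gradient

Let $g:\Omega\to\mathbb R$ be analytic. A *gradient chart* for $g$ consists of a connected open set $W\subset\mathbb R^d$ and analytic maps $w:\Omega\to W$ and $h:W\to\mathbb R^D$ such that
$$\nabla g=h\circ w,\qquad \operatorname{rank}w'=\operatorname{rank}h'=d\ \text{ everywhere}.\tag{1}$$
A chart always exists after shrinking $\Omega$ and the $U_i$. Indeed, apply the constant rank theorem to $\nabla g$ near a point of $\sum_iU_i$ where $\nabla^2g$ has maximal rank. For $\xi\in\mathbb R^D$, define the scalar function $h_\xi(v)=\langle\xi,h(v)\rangle$.

The matrix $\nabla^2g=h'w'$ is symmetric, so $\ker w'=\ker h'^{\top}$. Hence $w'=Gh'^\top$ for an invertible $d\times d$ matrix $G=G(z)$. Since $\nabla^2g=h'Gh'^\top$, the matrix $G$ is symmetric, and it is positive definite if $g$ is convex. With $\omega(u,v)=u^\top G^{-1}v$, we have
$$w'(z)\xi=G\,\nabla h_\xi(w(z)),\qquad \xi^\top\nabla^2g(z)\,\eta=\omega\big(w'(z)\xi,\,w'(z)\eta\big).\tag{2}$$

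Let $\tau_v^k\xi$ be the Taylor polynomial of $u\mapsto h_\xi(v+u)-h_\xi(v)$ up to degree $k$. It is linear in $\xi$ and analytic in $v$. Put
$$\mathcal N=\{\xi:\ h_\xi\text{ is constant}\}.$$
For fixed $v$, the kernels of $\tau_v^k$ decrease to $\mathcal N$, so they equal $\mathcal N$ for all large $k$. The rank of a matrix cannot drop under small perturbations. After one more shrinking, we may therefore fix $K\ge2$ with
$$\ker\tau_v^K=\mathcal N\quad\text{for all }v\in W.\tag{3}$$

## 3 How Many Messages Are Needed?

### 3.1 Why the Final Transcript Is Not Enough

The inputs that produce a given transcript form a product set. Many lower bounds use only this fact, but it is too weak here.

**Observation 1.** For two clients, put $v=(x_1+x_2)^{-1}e_1$ and $s=x_1v$. The level sets of $(v,s)\in\mathbb R^{2n}$ are the product sets
$$\{x_1:x_1v=s\}\times\{x_2:x_2v=e_1-s\}.$$
On each of them, $(Z^{-1})_{11}=v_1$ is constant.

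Thus $2n$ numbers suffice to *verify* the answer. A quadratic lower bound must use the order in which the messages are sent.

### 3.2 Exact Costs

**Theorem 1.** Let $\Omega$ be the set of real $n\times n$ matrices whose trailing principal minors are all nonzero, and let $f(Z)=(Z^{-1})_{11}$. For every choice of the sets $U_i$,
$$C_N(f)=(N-1)\frac{n(n+1)}2+\frac{n(n-1)}2 .$$
In particular, $C_2(f)=n^2$. For complex matrices, two clients need exactly $2n^2$ real messages, and hence exactly $n^2$ complex messages.

*Proof:* See Appendix A for the lower bounds and Section 5.1 for the protocols.

The set $\Omega$ is open and dense. The lower bounds therefore hold on all open input sets whose sums are invertible.

**Theorem 2.** Let $\Omega$ be open and convex, and let $g:\Omega\to\mathbb R$ be convex and analytic. Let $r_0$ and $r_1$ be the dimensions of the linear span and of the affine hull of $\{\nabla g(z):z\in\Omega\}$. For every choice of the sets $U_i$,
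$$C_N(g)=(N-1)\,r_0,\qquad C_N(\nabla g)=(N-1)\,r_1 .$$
Both costs are attained by one round of linear messages.

*Proof:* See Appendix B for the lower bounds and Section 5.2 for the protocols.

The theorems have three consequences.

- Abelson's bound is the dimension $d$ of the set of gradients. For convex functions, the true two-client cost is the dimension of the *linear span* of that set.
- Convexity cannot be dropped from Theorem 2. The polynomial in the introduction has $r_0=D$, yet two clients compute it with three messages.
- For matrix inversion, interaction helps only with three or more clients. The optimal saving over sending all matrices is $(N-2)n(n-1)/2$.

**Remark 1.** Exactness is essential under Assumption 1. By [11], each client can reveal its input to any fixed precision with $O(\log D)$ messages.

## 4 Relation Between the Gradient Mismatches of the Clients

Fix a protocol of finite cost that computes $f$. Fix also an analytic function $g$ with a gradient chart satisfying (3).

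### 4.1 Inputs with Matching Messages

Level sets of continuous messages need not have tangent spaces. The next lemma replaces them by submanifolds that keep the properties we need.

**Lemma 1.** There are an input $x^*$ and connected submanifolds
$$x_i^*\in M_i^c\subset\dots\subset M_i^1\subset M_i^0\subset U_i,\qquad i\in[N],$$
with the following properties. Here $c$ is the number of messages sent on $x^*$, $c_i$ is the number sent by client $i$, and $a$ is the client that gives the output.

- **(a)** $M_i^0$ is open, and $M_i^t=M_i^{t-1}$ unless client $i$ sends message $t$.
- **(b)** $\dim M_i^c\ge D-c_i$.
- **(c)** On $\prod_iM_i^c$, the value $f(z(x))$ depends only on $x_a$.
- **(d)** For all $0\le t\le c$, $I\subset[N]$ and $1\le k\le K$, the function
$$x\mapsto\dim\ \tau^k_{w(z(x))}\Big(\sum_{i\in I}T_{x_i}M_i^t\Big)$$
attains its maximum over $\prod_iM_i^t$ at $x^*$.

*Proof:* See Appendix C.

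Put $z^*=z(x^*)$ and $w^*=w(z^*)$. From now on, $G$ and $\omega$ are evaluated at $z^*$, and $\tau^k=\tau^k_{w^*}$. For nonempty $I\subset[N]$, define
$$T_I^t=\sum_{i\in I}T_{x_i^*}M_i^t\subset\mathbb R^D,\qquad A_I^t=w'(z^*)\,T_I^t\subset\mathbb R^d .$$
We write $T_i^t$ and $A_i^t$ when $I=\{i\}$. The space $A_I^t$ is the *gradient mismatch* left to the clients in $I$ after $t$ messages. By (b),
$$c\ \ge\ ND-\sum_{i=1}^N\dim T_i^c.\tag{4}$$

### 4.2 Relation at the Start and at the End

**Property 1.** Let $I,J\subset[N]$ be disjoint and nonempty.

- **(i)** $A_I^0=\mathbb R^d$. For each $t\ge1$, we have $A_I^t=A_I^{t-1}$ or $A_J^t=A_J^{t-1}$.
- **(ii)** If $a\notin I$, then $f'(z^*)\xi=0$ for all $\xi\in T_I^c$.
- **(iii)** If $g$ is a component of $f$, or if $f=\nabla g$, then $\omega(A_I^c,A_J^c)=0$.

*Proof:* Part (i) follows from Lemma 1(a) and the surjectivity of $w'$. Part (ii) follows from Lemma 1(c).

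For (iii), by (2) it suffices to show $\xi^\top\nabla^2g(z^*)\eta=0$ for $\xi\in T_i^c$, $\eta\in T_j^c$ and $i\ne j$. By symmetry, assume $i\ne a$. If $f=\nabla g$, this follows from (ii). If $g$ is a component of $f$, Lemma 1(c) gives $\langle\xi,\nabla g(z(x))\rangle=0$ for every $x\in\prod_lM_l^c$ with $x_i=x_i^*$. Differentiate this identity in $x_j$ along $\eta$. ∎

### 4.3 Relation at Every Intermediate Step

The next property transfers a mismatch direction from one group of clients to another.

**Property 2.** Let $I,J$ be disjoint and nonempty, let $0\le t\le c$, and let $1\le k\le K$. Suppose that $\xi\in T_I^t$ and that $P=\tau^k\xi$ is homogeneous of degree $k$, possibly zero. Then
$$G\,\nabla P(b)\in A_I^t\qquad\text{for every }b\in A_J^t .$$

*Proof:* We use induction on $k$. For $k=1$, equation (2) gives $G\nabla P(b)=w'(z^*)\xi\in A_I^t$.

Let $k\ge2$. Choose a smooth curve $x(s)$ in $\prod_iM_i^t$ with $x(0)=x^*$, moving only the clients in $J$, such that $v(s)=w(z(x(s)))$ has velocity $b$ at $s=0$. The clients in $I$ do not move, so the sum of their tangent spaces remains $T_I^t$. Let $\Lambda(s)$ be the restriction of $\tau^{k-1}_{v(s)}$ to $T_I^t$. By Lemma 1(d),
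$$\operatorname{rank}\Lambda(s)\le\operatorname{rank}\Lambda(0).\tag{5}$$

Since $h_\xi(w^*+u)=h_\xi(w^*)+P(u)+O(\|u\|^{k+1})$, differentiating the Taylor coefficients gives
$$\Lambda(0)\xi=0,\qquad \lim_{s\to0}\frac{\Lambda(s)\xi}{s}=\partial_bP,$$
where $\partial_bP$ is the derivative of $P$ in the direction $b$.

We now use the standard fact that, at a point of maximal rank, the derivative of a matrix family maps the kernel into the image. Explicitly, choose $\eta_1,\dots,\eta_\rho$ whose images form a basis of the image of $\Lambda(0)$. If $\partial_bP$ were outside that image, then
$$\Lambda(s)\eta_1,\ \dots,\ \Lambda(s)\eta_\rho,\ \Lambda(s)\xi/s$$
would be linearly independent for small $s\neq0$. This contradicts (5).

Hence $\tau^{k-1}\eta=\partial_bP$ for some $\eta\in T_I^t$. This polynomial is homogeneous of degree $k-1$, so induction gives $G\nabla(\partial_bP)(b)\in A_I^t$. By Euler's identity,
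$$\nabla(\partial_bP)(b)=\nabla^2P(b)\,b=(k-1)\nabla P(b).$$
This proves the claim. ∎

Since $T_I^c\subset T_I^t$, a vector in $T_I^c$ is subject to Property 2 at every step $t$. Both lower bounds rest on this fact.

## 5 Optimal Protocols

### 5.1 Row-wise Aggregation for Matrix Inversion

For two clients, it suffices to send one matrix, over either field. For general $N$, we use Gaussian elimination. Once the multipliers of a step are public, the step is linear, so each client can apply it to its own share.

**Algorithm 1: Row-wise aggregation**

1. Each client sets $X_i^{(n)}=x_i$.
2. For $k=n,\dots,2$:
   - Each client $i<N$ broadcasts the last row of its $k\times k$ matrix $X_i^{(k)}$.
   - Client $N$ forms the last row $(\rho^\top,\pi)$ of $\sum_iX_i^{(k)}$ and broadcasts $\ell=\rho/\pi\in\mathbb R^{k-1}$.
   - Each client writes the first $k-1$ rows of $X_i^{(k)}$ as $(B_i,\ y_i)$, where $y_i$ is the last column. It sets $X_i^{(k-1)}=B_i-y_i\ell^\top$.
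3. Each client $i<N$ broadcasts $X_i^{(1)}$. Client $N$ outputs $1/\sum_iX_i^{(1)}$.

The matrix $\sum_iX_i^{(k-1)}$ is the Schur complement of the pivot $\pi$ in $\sum_iX_i^{(k)}$. Each pivot is a ratio of consecutive trailing principal minors of $Z$, so it is nonzero. The last Schur complement equals $1/(Z^{-1})_{11}$. All messages are rational, and their number is
$$(N-1)\sum_{k=1}^nk+\sum_{k=2}^n(k-1)=(N-1)\frac{n(n+1)}2+\frac{n(n-1)}2 .$$

### 5.2 One-Round Aggregation for Convex Functions

In the setting of Theorem 2, define
$$\mathcal N_0=\{\xi:\langle\xi,\nabla g\rangle=0\text{ on }\Omega\},\qquad \mathcal N_1=\{\xi:\langle\xi,\nabla g\rangle\text{ is constant on }\Omega\}.\tag{6}$$
These spaces have dimensions $D-r_0$ and $D-r_1$.

Since $\Omega$ is convex, $g(z)$ depends only on the orthogonal projection of $z$ onto $\mathcal N_0^\perp$. So each client $i<N$ sends the $r_0$ coordinates of the projection of $x_i$, and client $N$ gives the output.

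For $\xi\in\mathcal N_1$, we have $\nabla^2g\,\xi=0$ on $\Omega$. Hence $\nabla g(z)$ depends only on the projection of $z$ onto $\mathcal N_1^\perp$, and $r_1$ messages from each client $i<N$ suffice.

**Remark 2.** The projections can be summed along a spanning tree. Theorem 2 therefore also gives the exact cost on every connected point-to-point network of the $N$ clients.

## 6 Applications

### 6.1 Exact Model Fitting

Let $h_0,h_1,\dots,h_D$ be analytic on a connected open subset of $\mathbb R^d$, and put
$$F(v;z)=h_0(v)+\sum_{j=1}^Dz_jh_j(v).$$
Suppose that $F(\cdot\,;z^0)$ has a critical point $v^0$ with positive definite Hessian, and that $\nabla h_1(v^0),\dots,\nabla h_D(v^0)$ span $\mathbb R^d$. For $z$ in a sufficiently small ball $\Omega$ around $z^0$, let $w(z)$ be the local minimizer near $v^0$.

**Corollary 1.** The cost of computing the value $F(w(z);z)$ is
$$(N-1)\dim\operatorname{span}\{h_1,\dots,h_D\}.$$
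The cost of computing the minimizer $w(z)$ is
$$(N-1)\big(\dim\operatorname{span}\{1,h_1,\dots,h_D\}-1\big).$$

*Proof:* Put $h=(h_1,\dots,h_D)$, $g(z)=-F(w(z);z)$ and $Q=\nabla_v^2F(w(z);z)$. By the implicit function theorem, $w$ is analytic and
$$w'=-Q^{-1}h'^\top,\qquad \nabla g=-h\circ w,\qquad \nabla^2g=h'Q^{-1}h'^\top\succeq0 .$$
The map $w$ is a submersion, so its image is open. By the identity theorem, $r_0$ and $r_1$ are therefore the two dimensions in the statement. Also, $h$ is injective near $v^0$, so $w(z)$ and $\nabla g(z)$ determine each other. Apply Theorem 2. ∎

Taking $d=1$, $h_0=0$ and $h_j=v^j/j$ recovers the bound of [3] for a simple polynomial root, now under Assumption 1. Taking all monomials of degree at most $k$ in $d$ variables, with $k\ge2$, gives the cost $(N-1)\binom{d+k}{k}$ for the value of a nondegenerate local minimum.

For weighted logistic regression, take $h_0=\|v\|^2/2$ and $h_j=\log(1+e^{-a_j^\top v})$, with pooled weights $z_j>0$. Assume that the $a_j$ are nonzero, span $\mathbb R^d$, and satisfy $a_j\ne\pm a_l$ for $j\neq l$. Along a generic line through the origin, the second derivatives of the $h_j$ decay at distinct exponential rates. Hence $1,h_1,\dots,h_D$ are linearly independent. Both the optimal loss and the fitted model cost $(N-1)D$ messages, even when $d=1$.

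### 6.2 Top Eigenvalue

Let $\Omega$ be a ball of symmetric $n\times n$ matrices on which the top eigenvalue is simple. There, $\lambda_{\max}$ is convex and analytic, with gradient $vv^\top$ for a unit top eigenvector $v$. Conjugation by small rotations shows that these vectors fill an open subset of the sphere. The matrices $vv^\top$ therefore span all symmetric matrices, and $r_0=n(n+1)/2$.

Table 1 compares the resulting costs with Abelson's bound.

**Table 1: Two-client costs.**

| Quantity | Hessian rank | Exact cost |
|---|---|---|
| Entry of the inverse | $2n-1$ | $n^2$ |
| Top eigenvalue | $n-1$ | $n(n+1)/2$ |
| Local minimum value, degree $k$, $d$ variables | $d$ | $\binom{d+k}{k}$ |
| Optimal logistic loss, $D$ weighted points in $\mathbb R^d$ | $d$ | $D$ |

## 7 Conclusion

One entry of the inverse of a sum of two $n\times n$ matrices costs exactly $n^2$ messages. This removes the restriction to rational protocols in the bound of Luo and Tsitsiklis, and it needs no differentiability of the messages. The same method gives the exact cost for any number of clients, and it shows that one round is optimal for every convex analytic function. Our results concern deterministic protocols that are exact on an open set of inputs. We do not treat randomized protocols, and we do not give a formula for general nonconvex functions.

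## Appendix

## A Proof of Theorem 1

### A.1 Proof of the Lower Bound over the Reals

We use two lemmas, proved in Sections A.2 and A.3.

**Lemma 2.** In the setting of Property 1(iii), let $i\ne j$. Let $R,S$ be $\omega$-self-adjoint linear maps on $\mathbb R^d$ with $RA_j^t\subset A_i^t$ and $SA_i^t\subset A_j^t$ for all $0\le t\le c$. Then $RS$ is nilpotent.

**Lemma 3.** Let $V_1,\dots,V_N$, with $N\ge2$, be pairwise orthogonal subspaces for a nondegenerate symmetric form of signature $(n_+,n_-)$. Then $\sum_i\dim V_i\le n_++(N-1)n_-$.

**The chart.** Put $m=n-1$ and write
$$Z=\begin{pmatrix}Z_{11}&p^\top\\ q&Y\end{pmatrix},\qquad g(Z)=Z_{11}-p^\top Y^{-1}q=\frac1{(Z^{-1})_{11}} .$$
The output function is arbitrary, so we may take $g$ as the target. Let
$$w(Z)=(\alpha,\beta)=(-Y^{-\top}p,\,-Y^{-1}q)\in\mathbb R^{2m}.$$
Differentiation gives $g'(Z)E=h_E(w(Z))$, where
$$h_E(\alpha,\beta)=\begin{pmatrix}1&\alpha^\top\end{pmatrix}E\begin{pmatrix}1\\ \beta\end{pmatrix}.\tag{7}$$
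Varying $p$ and $q$ shows that $w$ is a submersion. The entries of $h$ include $\alpha$ and $\beta$, so $h$ is an immersion. Thus we have a gradient chart with $d=2m$, and (3) holds with $K=2$.

Let $\tilde E$ be the trailing $m\times m$ block of $E$. Then
$$\nabla^2h_E=\begin{pmatrix}0&\tilde E\\ \tilde E^\top&0\end{pmatrix},\qquad Q:=\nabla^2h_Z=\begin{pmatrix}0&Y\\ Y^\top&0\end{pmatrix}.$$
We have $\nabla h_Z(w(Z))=(q+Y\beta,\ p+Y^\top\alpha)=0$. Differentiating in the direction $E$ gives
$$\nabla h_E(w(Z))+Q\,w'(Z)E=0.$$
Comparison with (2) shows that $G=-Q^{-1}$. In particular, $\omega$ has signature $(m,m)$.

Apply Lemma 1, and evaluate $Y$ and $Q$ at $z^*$.

**First-order directions.** By Property 1(iii), the spaces $A_i^c$ are pairwise $\omega$-orthogonal. Lemma 3 gives
$$\sum_i\dim A_i^c\le Nm.\tag{8}$$

**Second-order directions.** Define
$$L_i=\{E\in T_i^c:\nabla h_E(w^*)=0\},\qquad \mathcal E_i=\{Y^{-1}\tilde E:E\in L_i\}.$$
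For $E\in L_i$, the polynomial $P=\tau^2E$ equals $\frac12u^\top\nabla^2h_E\,u$. Thus $G\nabla P(b)=R_Eb$, where
$$R_E=-Q^{-1}\nabla^2h_E=-\begin{pmatrix}Y^{-\top}\tilde E^\top&0\\0&Y^{-1}\tilde E\end{pmatrix}.\tag{9}$$
This map is $\omega$-self-adjoint, since $\omega(R_Eu,v)=u^\top\nabla^2h_E\,v$.

Let $E\in L_i$ and $F\in L_j$ with $i\ne j$. By Property 2, the maps $R_E$ and $R_F$ satisfy the hypotheses of Lemma 2. Their product is nilpotent, so
$$0=\operatorname{tr}(R_ER_F)=2\operatorname{tr}\big(Y^{-1}\tilde E\,Y^{-1}\tilde F\big).\tag{10}$$
The spaces $\mathcal E_i$ are therefore pairwise orthogonal for the form $(B,C)\mapsto\operatorname{tr}(BC)$. This form is positive definite on symmetric matrices and negative definite on skew-symmetric matrices. By Lemma 3,
$$\sum_i\dim\mathcal E_i\le\frac{m(m+1)}2+(N-1)\frac{m(m-1)}2.\tag{11}$$

**Counting.** By (2), $\dim T_i^c=\dim A_i^c+\dim L_i$. If $E\in L_i$ and $\tilde E=0$, then (7) shows that $E$ is a multiple of $e_1e_1^\top$. For $i\ne a$, Property 1(ii) then gives $E_{11}=g'(z^*)E=0$.

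Hence $\dim L_i=\dim\mathcal E_i$ for $i\neq a$, and $\dim L_a\le\dim\mathcal E_a+1$. Together with (8) and (11), this yields
$$\sum_i\dim T_i^c\le1+Nm+\frac{m(m+1)}2+(N-1)\frac{m(m-1)}2=\frac{n(n+1)}2+(N-1)\frac{n(n-1)}2 .$$
Substituting into (4) with $D=n^2$ gives
$$c\ge(N-1)\frac{n(n+1)}2+\frac{n(n-1)}2.\qquad∎$$

### A.2 Proof of Lemma 2

Write $A^t=A_i^t$ and $B^t=A_j^t$, and take orthogonal complements with respect to $\omega$. The proof passes through the messages once in each direction.

**Forward sweep.** We claim that $RS\,A^{t-1}\subset A^t$ for $1\le t\le c$. The hypotheses give $RS\,A^{t-1}\subset RB^{t-1}\subset A^{t-1}$, which suffices if $A^t=A^{t-1}$. Otherwise $B^t=B^{t-1}$ by Property 1(i), and then $RB^{t-1}=RB^t\subset A^t$.

Since $A^0=\mathbb R^d$, the claim and Property 1(iii) give
$$(RS)^c\,\mathbb R^d\subset A^c\subset(B^c)^\perp .$$

**Backward sweep.** Self-adjointness gives $S(B^t)^\perp\subset(A^t)^\perp$ and $R(A^t)^\perp\subset(B^t)^\perp$. We claim that $RS\,(B^t)^\perp\subset(B^{t-1})^\perp$. This is immediate if $B^t=B^{t-1}$. Otherwise $A^t=A^{t-1}$, and
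$$RS\,(B^t)^\perp\subset R(A^{t-1})^\perp\subset(B^{t-1})^\perp .$$
Hence $(RS)^c(B^c)^\perp\subset(B^0)^\perp=\{0\}$. The two sweeps together give $(RS)^{2c}=0$. ∎

### A.3 Proof of Lemma 3

For $i\ge2$, put $H_i=V_i\cap(V_1+\dots+V_{i-1})$. Then
$$\sum_i\dim V_i=\dim\sum_iV_i+\sum_{i=2}^N\dim H_i.\tag{12}$$
The form vanishes identically on each $H_i$, so $\dim H_i\le n_-$. Moreover, $H_N$ is orthogonal to all of $V_1,\dots,V_N$, so
$$\dim\sum_iV_i+\dim H_N\le n_++n_-.$$
The other $N-2$ terms in (12) contribute at most $(N-2)n_-$. ∎

### A.4 Proof of the Lower Bound over the Complex Numbers

Let $N=2$, and identify $\mathbb C^{n\times n}$ with $\mathbb R^{2n^2}$. All dimensions below are real. Take the target to be the complex Schur complement $Z_{11}-p^\top Y^{-1}q$, and let $g$ be its real part.

Use the same map $w$, now with values in $\mathbb C^{2m}$, and let $h_E$ be the real part of (7). This is a gradient chart with $d=4m$. As before, $G=-Q^{-1}$, where $Q$ is the real Hessian of $h_Z$. The map $R_E$ is the complex-linear map given by the block matrix in (9). Define $L_i$ and $\mathcal E_i$ as before.

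The spaces $A_1^c$ and $A_2^c$ are orthogonal for the nondegenerate form $\omega$, so their dimensions sum to at most $4m$. Lemma 2 again gives (10), now for the complex trace. Thus $\mathcal E_1$ and $\mathcal E_2$ are orthogonal for the nondegenerate real form $\operatorname{Re}\operatorname{tr}(BC)$, and their dimensions sum to at most $2m^2$.

The kernel of $E\mapsto\tilde E$ on $L_i$ lies in $\mathbb C\,e_1e_1^\top$. It is zero for $i\ne a$, by Property 1(ii) applied to the complex target. Therefore
$$\dim T_1^c+\dim T_2^c\le2+4m+2m^2=2n^2 .$$
By (4), $c\ge4n^2-2n^2=2n^2$. ∎

## B Proof of Theorem 2

Let the target be $g$ or $\nabla g$. Shrink the domains to obtain a gradient chart satisfying (3), and apply Lemma 1. By the identity theorem, $\mathcal N$ equals the space $\mathcal N_1$ in (6). Since $g$ is convex, $\omega$ is positive definite.

**Step 1: $T_I^c\cap T_J^c\subset\mathcal N_1$ for disjoint nonempty $I,J$.**

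Suppose that $\xi\in T_I^c\cap T_J^c$ and $\xi\notin\mathcal N_1$. By (3), there is a least $k\in\{1,\dots,K\}$ with $P=\tau^k\xi\ne0$. This polynomial is homogeneous of degree $k$.

Let $b$ maximize $|P|$ on the ellipsoid $\{\omega(b,b)=1\}$. This is the variational construction of a tensor eigenvector [13]. Lagrange multipliers and Euler's identity give
$$G\nabla P(b)=\lambda b,\qquad\lambda=kP(b)\ne0 .$$
Apply Property 2 to $(I,J)$ and to $(J,I)$. For every $t$, we obtain
$$b\in A_I^t\iff b\in A_J^t.\tag{13}$$

At $t=0$, the vector $b$ lies in both spaces. At each later step, one of the two spaces is unchanged by Property 1(i), so it still contains $b$. By (13), so does the other. Thus $b\in A_I^c\cap A_J^c$. Property 1(iii) now gives $\omega(b,b)=0$, a contradiction.

**Step 2: If the target is $g$, then $T_I^c\cap T_J^c\subset\mathcal N_0$.**

Let $\xi$ lie in the intersection. By Step 1, $\langle\xi,\nabla g\rangle$ is constant. One of $I,J$ does not contain $a$, so Property 1(ii) shows that the constant is zero.

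**Step 3: Counting.**

Put $\nu=0$ for the target $g$, and $\nu=1$ for the target $\nabla g$. Apply the preceding steps with $I=\{i\}$ and $J=\{1,\dots,i-1\}$. The identity (12), which holds for arbitrary subspaces, gives
$$\sum_i\dim T_i^c\le D+(N-1)\dim\mathcal N_\nu=D+(N-1)(D-r_\nu).$$
By (4), $c\ge(N-1)r_\nu$. ∎

## C Proof of Lemma 1

### C.1 Facts from Dimension Theory

For subsets of $\mathbb R^D$, let $\dim$ denote topological dimension, with $\dim\emptyset=-1$. We use three classical results [12, Chapters III, IV and VI].

- **(D1)** Dimension is monotone under inclusion, and a $k$-dimensional manifold has topological dimension $k$.
- **(D2) Countable sum theorem.** If a countable union of compact sets has dimension at least $k\ge0$, then so does one of the sets.
- **(D3) Hurewicz's theorem.** If $X$ is compact, $\dim X\ge k\ge0$, and $\varphi:X\to\mathbb R$ is continuous, then some level set of $\varphi$ has dimension at least $\max(k-1,0)$.

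Every submanifold is a countable union of compact sets, each contained in one of its connected components.

### C.2 Tight Pairs

Let $X$ be a compact subset of a connected submanifold $M\subset\mathbb R^D$, and let $k\ge0$. Call $(X,M)$ *$k$-tight* if

- $\dim X\ge k$, and
- $\dim(X\cap S)<k$ for every submanifold $S\subset M$ with $\dim S<\dim M$.

Tightness is preserved when $X$ is replaced by a compact subset of dimension at least $k$.

**Lemma 4.** If $X$ is a compact subset of a submanifold $M$ and $\dim X\ge k\ge 0$, then there is a $k$-tight pair $(\hat X,\hat M)$ with $\hat X\subset X$ and $\hat M\subset M$.

*Proof:* Among the submanifolds $S\subset M$ with $\dim(X\cap S)\ge k$, choose one of least dimension. By (D2), some compact set $\hat X\subset X\cap S$ of dimension at least $k$ lies in a single component $\hat M$ of $S$. The minimality of $\dim S$ gives tightness. ∎

**Lemma 5.** Let $(X_i,M_i)$ be $k_i$-tight for $i\in[N]$. Let $\Phi$ be analytic on $\prod_iM_i$ and not identically zero. Then there are compact sets $\hat X_i\subset X_i$ with $\dim\hat X_i\ge k_i$ such that $\Phi$ has no zero on $\prod_i\hat X_i$. In particular, an analytic function that vanishes on $\prod_iX_i$ vanishes on $\prod_iM_i$.

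*Proof:* For a $k$-tight pair $(X,M)$, let $X^\circ$ be the set of $y\in X$ such that every closed ball of positive radius centered at $y$ meets $X$ in dimension at least $k$. We first show that an analytic function $\phi$ on $M$ that vanishes on $X^\circ$ vanishes identically.

Suppose that $\phi\not\equiv0$. Since $M$ is connected, $\phi$ has finite order at each of its zeros. In a countable atlas, its zero set is therefore covered by the sets
$$\{\partial^\gamma\phi=0,\ \ \partial_j\partial^\gamma\phi\ne0\},$$
where $\gamma$ ranges over multi-indices and $j$ over coordinates. Each is empty or a hypersurface in $M$. If $M$ is a point, the zero set is empty. By tightness, the zeros of $\phi$ in $X$ are thus covered by countably many compact subsets of $X$ of dimension less than $k$.

By the Lindelöf property, $X\setminus X^\circ$ has such a cover too. These two covers together cover $X$, which contradicts (D2). This proves the assertion.

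Applying the assertion one variable at a time shows that $\Phi(y)\ne0$ for some $y\in\prod_iX_i^\circ$. Let $\hat X_i$ be the intersection of $X_i$ with a sufficiently small closed ball centered at $y_i$. ∎

### C.3 Construction of the Input

**Rank conditions.** Let $M_i\subset U_i$ be connected submanifolds. The orthogonal projector $\Pi_i(x_i)$ onto $T_{x_i}M_i$ is analytic on $M_i$. The dimension in (d) is the rank of the analytic matrix function
$$\tau^k_{w(z(x))}\,\big[\Pi_i(x_i)\big]_{i\in I}.$$
For each of the finitely many pairs $(I,k)$, choose a minor of largest order that is not identically zero. A minor of order zero equals $1$.

Let $\Phi$ be the product of the chosen minors. It is not identically zero, because $\prod_iM_i$ is connected. Wherever $\Phi\ne0$, all the ranks in (d) are maximal. Call $\Phi$ the *rank test* of $(M_i)_i$.

**Invariant.** We construct a transcript one message at a time. After $t$ messages, let $c_i^t$ be the number sent by client $i$, and put $k_i^t=\max(D-c_i^t,0)$. We maintain $k_i^t$-tight pairs $(X_i^t,M_i^t)$ such that:

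1. both $X_i^t$ and $M_i^t$ decrease with $t$;
2. every input in $\prod_iX_i^t$ produces the chosen $t$ messages;
3. the rank test of $(M_i^t)_i$ has no zero on $\prod_iX_i^t$.

**Start.** Let $M_i^0\subset U_i$ be an open ball, and let $X_i^0$ be a closed ball of positive radius inside it. By (D1), this pair is $D$-tight. Shrink the sets $X_i^0$ by Lemma 5 to obtain condition 3.

**Step.** Suppose that after $t-1$ messages the protocol selects client $i$ and the function $\varphi$. By Assumption 1 and (D2), $\varphi$ is continuous on a compact subset of $X_i^{t-1}$ of dimension at least $k_i^{t-1}$. By (D3), it is constant on a compact subset of dimension at least $k_i^t$. Take this constant as message $t$.

Apply Lemma 4 to that subset inside $M_i^{t-1}$, obtaining $(X_i^t,M_i^t)$. Keep the pairs of the other clients. Finally, use Lemma 5 to shrink all the compact sets, without changing any manifold, so that condition 3 holds.

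**End.** The protocol has finite cost, so it stops after some number $c$ of messages and selects $a$ and $\psi$. Choose any $x^*\in\prod_iX_i^c$.

Part (a) holds by construction. Part (b) follows from $\dim M_i^c\ge\dim X_i^c\ge D-c_i$. Part (d) follows from condition 3, since $x^*\in\prod_iX_i^t$ for every $t$.

For (c), consider the analytic map
$$x\mapsto f(z(x))-f\Big(x_a+\sum_{j\ne a}x_j^*\Big)$$
on $\prod_iM_i^c$. On $\prod_iX_i^c$, both terms equal $\psi(x_a)$. By Lemma 5, applied to each component, the map vanishes identically. ∎
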